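# Estimating the Exact Hoeffding Decomposition of Tree Ensembles at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hoeffding functional decomposition explains a tree ensemble through main effects and interactions, even when inputs are dependent. The TreeHFD algorithm of Bénard (2025) converges to a discretized version of this decomposition, and the resulting bias does not vanish with the sample size. We remove this bias. We first show that the exact components of a tree ensemble are limits of tree ensembles of comparable total leaf weight, provided that the input density has bounded variation in the same sense. We then introduce the HaarHFD algorithm, which estimates these components in quasi-linear time. For every fixed tree depth, its squared error is of order $n^{-2/3}$, up to factors logarithmic in the sample size $n$ and the input dimension, and this exponent is minimax optimal. Cell averages and variances of the components are recovered at a nearly parametric rate. These guarantees hold simultaneously for all ensembles, including those trained on the same sample. Consistency requires no regularity of the density.

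## 1 Introduction

Boosted trees and random forests are standard tools for tabular data, but their predictions combine too many rules to be read directly. Functional decompositions address this problem by rewriting a model as a sum of functions of few variables. A given model has many such representations. An explanation is therefore meaningful only if its target is clearly defined and the algorithm recovers that target from data. This article deals with the second requirement.

**Hoeffding functional decomposition.** The decomposition of Hoeffding (1948), abbreviated HFD, was extended to dependent inputs through hierarchical orthogonality by Stone (1994), Hooker (2007), and Chastaing et al. (2012). Stone (1994) and Huang (1998) estimate its components by projection in fixed dimension, with rates governed by the assumed smoothness of the components. For tree ensembles, Lengerich et al. (2020) purify interactions given the cell probabilities, and the TreeHFD algorithm of Bénard (2025) works from a data sample.

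Theorem 7 of Bénard (2025) shows that, for a fixed ensemble $T=\sum_\ell T_\ell$, TreeHFD converges in probability to components $\eta^{(J)}$ obtained by averaging the input density over a partition attached to each tree. Theorem 6 of that article compares this limit with the HFD of the regression function $m$:
$$
\|\eta^{(J)}-m^{(J)}\|^2\le K_1\|T-m\|^2+K_2\,\Delta_{\mathcal A,f}^2\Big(\sum_\ell\|T_\ell\|\Big)^2. \tag{1}
$$
Here $\Delta_{\mathcal A,f}$ is the largest oscillation of the density over a cell. For trees of bounded depth, it does not vanish in general.

Bénard et al. (2026) and Patinier et al. (2026) extend (1) to the empirical estimates. Their bounds involve the gap between the density and its histograms on the tree partitions, so the same obstacle remains. Ferrere et al. (2026a,b) give explicit bases for the components with categorical and continuous inputs, and leave convergence rates open in the continuous case.

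**Variation of tree ensembles.** The total leaf weight of an ensemble is closely related to its Hardy–Krause variation (Ki and Guntuboyina, 2026). Regression functions of bounded variation can be learned with squared error $n^{-2/3}$, up to logarithms, in any fixed dimension (Fang et al., 2021). To obtain this rate for explanations, one needs to know that the HFD components inherit bounded variation. For independent inputs, the components are explicit integrals and inheritance of smoothness is well understood (Griebel et al., 2010; Potts and Schmischke, 2021). We are not aware of such a result for the variation under dependent inputs.

**Contributions.** Section 2 proves that the HFD preserves bounded variation (Theorem 1). Section 3 introduces HaarHFD and states our main result, Theorem 2. It strengthens the convergence theorem of Bénard (2025) in four ways:

- The limit is the exact HFD.
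- The bound is non-asymptotic. Under bounded variation of the density, the exponent of $n$ depends neither on the depth nor on the dimension.
- The bound is uniform over ensembles, so no independent sample is needed.
- Only low-dimensional marginals need bounded densities.

Theorem 3 replaces the last term of (1) by a vanishing term that does not involve the trees. Section 4 shows that TreeHFD itself cannot satisfy these guarantees, and that our $L^2$ rates are optimal up to logarithms. All proofs are in the Supplementary Material.

## 2 Exact Hoeffding decomposition of tree ensembles

### 2.1 Mathematical definition

Let $X$ be a random vector in $[0,1]^p$, and $X_J$ its subvector indexed by $J\subset\{1,\dots,p\}$. Fix an integer $d$ with $2\le d\le p$.

**Assumption 1.** For every $S$ with $|S|\le d$, the vector $X_S$ has a density $f_S$ such that $0<c_1\le f_S\le c_2$.

For $d=p$, this is the assumption of Bénard (2025), and it is weaker for $d<p$. We write $\|g\|^2=\mathbb E[g(X)^2]$, and $\|g\|_2$ for the Lebesgue $L^2$ norm. These norms are equivalent on functions of at most $d$ variables. When $g$ depends on the data, the expectation is over a new point $X$ only.

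A box is a product of intervals. A *tree ensemble of order $d$* is a finite sum $T=\sum_R a_R\mathbf 1_R$ over leaves $R$, where each leaf is a box constraining a set $S(R)$ of at most $d$ variables. Its total leaf weight is
$$V(T)=\sum_R|a_R|.$$
Ensembles of trees $T_\ell$ of depth at most $d$ have order $d$ and satisfy $V(T)\le 2^d\sum_\ell\|T_\ell\|_\infty$. Every ensemble has order $p$.

The HFD of a function $\nu$ is a decomposition $\nu=\sum_J\nu^{(J)}(x_J)$ into square-integrable terms such that $\mathbb E[\nu^{(J)}(X_J)\mid X_I]=0$ for all $I\subsetneq J$. We recall its construction in a form suited to the algorithm.

Let $E_j$ integrate out $x_j$ with respect to Lebesgue measure, and set
$$
\Pi_J=\prod_{j\in J}(\mathrm{Id}-E_j),\qquad Q_J=\Pi_J\prod_{j\notin J}E_j .
$$
The $Q_J$ are mutually orthogonal projections. A function $g$ of $x_J$ satisfies $g=\sum_{I\subset J}Q_Ig$, and $Q_Ig=0$ for $I\not\subset J$. The closed space
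$$U_J=\{u\in L^2([0,1]^J):\Pi_Ju=0\}$$
therefore consists of the sums of functions of strictly fewer variables, with $U_\emptyset=\{0\}$.

For a weight $w$ on $[0,1]^J$ with $c_1\le w\le c_2$, let $H_wg$ be the residual of the $w$-weighted projection of $g$ on $U_J$. Then
$$
r=H_wg\iff g-r\in U_J\ \text{ and }\ E_j(wr)=0\ \text{ for all } j\in J. \tag{2}
$$
We write $H_J$ when $w=f_J$. For $\nu\in L^2([0,1]^S)$ with $|S|\le d$, set $g_S=\nu$ and define, by decreasing size of $J\subset S$,
$$
g_J=\sum_{J\subsetneq K\subset S}Q_Ju_K\quad(J\ne S),\qquad \nu^{(J)}=H_Jg_J,\qquad u_J=g_J-\nu^{(J)}. \tag{3}
$$
Since $\sum_Jg_J=\nu+\sum_Ku_K$, the components add up to $\nu$. They satisfy the orthogonality constraints by (2), and they are bounded linear functions of $\nu$ in $L^2$.

Summing over leaves gives the *exact HFD* $\{T^{(J)}\}_{|J|\le d}$ of $T$. It is unique. Indeed, suppose that a hierarchically orthogonal family sums to zero Lebesgue almost everywhere, and let $J$ be maximal with a nonzero component. Applying $Q_J$ shows that this component lies in $U_J$. It is also orthogonal to $U_J$ in $L^2(f_J)$, which is a contradiction.

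### 2.2 Theoretical properties

**Tree norm.** The exact components are not piecewise constant in general. We measure their complexity by their variation with respect to boxes, in the spirit of Barron (1993).

**Definition 1 (Tree Norm).** For $g\in L^2([0,1]^S)$, the norm $\|g\|_{\mathcal T}$ is the smallest $V\in[0,\infty]$ such that $g$ is an $L^2$ limit of finite sums $\sum a_R\mathbf 1_R$ over boxes with $\sum|a_R|\le V$.

It follows from the definition that this norm is lower semicontinuous in $L^2$ and that
$$
\|g\|_\infty\le\|g\|_{\mathcal T},\qquad \|gh\|_{\mathcal T}\le\|g\|_{\mathcal T}\|h\|_{\mathcal T},\qquad \|E_jg\|_{\mathcal T}\le\|g\|_{\mathcal T}.
$$

**Assumption 2.** For every $S$ with $|S|\le d$, we have $\|f_S\|_{\mathcal T}\le F$.

This assumption allows discontinuities, as in histograms or density forests. It also holds when the $f_S$ are $d$ times continuously differentiable, because $g(x)=\sum_{A\subset S}\int\mathbf 1_{z\le x_A}\,\partial_Ag(z,0)\,dz$ for such functions.

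Throughout, $C$ denotes constants that depend only on $d,c_1,c_2$, and on $F$ when Assumption 2 is made.

**Closure under the decomposition.** The next theorem shows that the exact HFD stays within the class of limits of tree ensembles of bounded weight.

**Theorem 1 (Closure).** *Let Assumptions 1 and 2 hold. If $\nu$ depends on at most $d$ variables, then $\|\nu^{(J)}\|_{\mathcal T}\le C\|\nu\|_{\mathcal T}$ for all $J$. Consequently, every tree ensemble of order $d$ satisfies*
$$\sum_J\|T^{(J)}\|_{\mathcal T}\le C\,V(T).$$

The components are only defined implicitly, through coupled integral equations. The key observation is that a mixed difference of a solution of (2) solves a problem of the same form on each slice of the cube, up to terms involving differences of lower order.

## 3 HaarHFD algorithm

We observe independent copies $X_1,\dots,X_n$ of $X$, and write $\|g\|_n^2=\frac1n\sum_ig(X_i)^2$. HaarHFD replaces each projection in (3) by a lasso regression (Tibshirani, 1996). The top-down order follows the purification methods of Lengerich et al. (2020) and Hu et al. (2022). The regressors form a hyperbolic wavelet basis, as in Lippert et al. (2023).

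**Haar atoms.** The Haar basis of $L^2([0,1])$ contains the constant $1$, to which we assign level $-1$. At each level $l\ge0$, it contains the $2^l$ functions equal to $\pm2^{l/2}$ on the two halves of a dyadic interval of length $2^{-l}$. An *atom* $\psi$ on $[0,1]^J$ is a product of one Haar function per variable, and $v(\psi)$ is the volume of its support. Set
$$
\rho=\frac{(\log n)^{2d-2}\log(np)}{n}.
$$
Let $\Psi_J\subset U_J$ be the set of atoms on $[0,1]^J$ that have at least one constant factor and satisfy $v(\psi)\ge\rho$.

**Algorithm description.** The basic routine takes a set $S$ and a function $h$ on $[0,1]^S$. It sets $\hat g_S=h$ and processes the sets $J\subset S$ by decreasing size.

1. If $J\neq S$, set $\hat g_J=\sum_{J\subsetneq K\subset S}Q_J\hat u_K$. This collects the fitted atoms whose non-constant factors are indexed by $J$.
2. Set $\hat u_J=\sum_{\psi\in\Psi_J}\hat\beta_{J,\psi}\psi$, where $\hat\beta_J$ is the minimizer, of least Euclidean norm in case of ties, of
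$$
\Big\|\hat g_J-\sum_{\psi\in\Psi_J}\beta_\psi\psi\Big\|_n^2+2\sqrt\rho\,|\beta|_1 .
$$
3. Output $\hat h^{(J)}=\hat g_J-\hat u_J$.

HaarHFD runs this routine on $(S(R),\mathbf 1_R)$ for each leaf and returns
$$\mu_n^{(J)}=\sum_{R:\,J\subset S(R)}a_R\,\widehat{\mathbf 1_R}{}^{(J)}.$$
These components are finite tree ensembles and add up exactly to $T$. They only involve variables that occur together in a leaf. The algorithm does not use $c_1$, $c_2$, or $F$.

**Computational complexity.** Each design matrix has $O(n(\log n)^{d-1})$ nonzero entries. On the event of Theorem 2 below, its Gram matrix has condition number at most $4c_2/c_1$, by (E1) in the Supplementary Material. Proximal gradient descent then reaches any polynomial accuracy in $O(\log n)$ iterations. The cost is thus $O(n(\log n)^d)$ operations per leaf, whatever $p$.

**Algorithm convergence.** Let $M_q$ average a function over the dyadic cubes of side $2^{-q}$, and set $\Delta_q=\max_{|S|\le d}\|f_S-M_qf_S\|_2$. Unlike $\Delta_{\mathcal A,f}$, this quantity does not depend on the trees.

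**Theorem 2 (Convergence to the Exact HFD).** *Let Assumption 1 hold, $n\ge n_0(d,c_1,c_2)$, and $\rho\le1$. With probability at least $1-1/n$, the following statements hold simultaneously for all tree ensembles $T$ of order $d$.*

*(i) Without further assumptions,*
$$
\Big(\sum_J\|\mu_n^{(J)}-T^{(J)}\|\Big)^2\le C\,V(T)^2\min_{q\in\mathbb N}\big\{\Delta_q^2+\rho\,(2^q+\log n)^{d-1}\big\}.
$$

*(ii) Under Assumption 2,*
$$
\Big(\sum_J\|\mu_n^{(J)}-T^{(J)}\|\Big)^2\le C\,V(T)^2\,\rho^{2/3}(\log n)^{d-2}.
$$

*(iii) Under Assumption 2, with $\tau_n=\sqrt\rho\,(\log n)^{2d-3}$,*
$$
\sum_J\ \sup_{\|\varphi\|_{\mathcal T}\le1}\big|\mathbb E\big[(\mu_n^{(J)}-T^{(J)})(X_J)\,\varphi(X_J)\big]\big|\le C\,V(T)\,\tau_n .
$$

For every fixed distribution satisfying Assumption 1, we have $\Delta_q\to0$, so (i) gives consistency. If the $f_S$ are uniformly $s$-Hölder with $0<s\le1$, taking $2^q\asymp\rho^{-1/(2s+d-1)}$ gives the squared error $n^{-2s/(2s+d-1)}$ up to logarithms. In (ii), the depth no longer affects the exponent of $n$, and $p$ may grow almost exponentially with $n$.

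**Orthogonality and importance.** Taking $\varphi$ to be the indicator of a box in (iii) shows that the average of each exact component over a fixed cell is estimated at a nearly parametric rate. The same rate holds for the component variances, which serve as importance measures, and for hierarchical orthogonality. For comparison, the orthogonality bound in Theorem 3 of Bénard (2025) is proportional to $\Delta_{\mathcal A,f}$.

**Corollary 1.** *Under Assumptions 1 and 2, on the event of Theorem 2, we have for all $I\subsetneq J$,*
$$
\big|\,\|\mu_n^{(J)}\|^2-\|T^{(J)}\|^2\big|+\big|\mathbb E[\mu_n^{(J)}(X_J)\,\mu_n^{(I)}(X_I)]\big|\le C\,V(T)^2\tau_n .
$$

**HFD of the regression function.** For deep trees, $V(T)$ may be large. In fixed dimension, this factor can be removed. We take $d=p$ and run the basic routine once, on $(\{1,\dots,p\},T)$. We denote the output by $\hat T^{(J)}$ and the density of $X$ by $f$.

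**Theorem 3.** *Let Assumption 1 hold with $d=p$ fixed, and let $m\in L^2([0,1]^p)$.*

*(i) If $m$ is bounded, there is a sequence $\gamma_n\to0$, depending only on $m$ and $f$, with the following property. For $n$ large enough, with probability at least $1-1/n$, every tree ensemble $T$ satisfies*
$$
\sum_J\|\hat T^{(J)}-m^{(J)}\|^2\le C\big(\|T-m\|^2+\|T-m\|_n^2\big)+\gamma_n .
$$
*If $m$ and $f$ have finite tree norms, then $\gamma_n=O(\rho^{2/3}(\log n)^{p-2})$.*

*(ii) For any $m\in L^2$, if the ensembles $T_n$ are $L^2$-consistent for $m$ and trained independently of $X_1,\dots,X_n$, then $\sum_J\|\hat T_n^{(J)}-m^{(J)}\|^2\to0$ in probability.*

Corollary 1 of Bénard (2025) proves convergence in mean square of the population quantities $\eta^{(J)}$. Besides consistency of the ensemble, it requires a Lipschitz density, bounded trees, diverging depth, and balanced, randomized splits. Statement (ii) concerns the computed estimates and needs none of these additional conditions.

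## 4 Analytical case

We study a family whose exact HFD is explicit. Let $1\le k<d$ and $J_k=\{1,\dots,k\}$. Set $\chi_j=\operatorname{sign}(x_j-1/2)$ and $T=\chi_1\cdots\chi_{k+1}$, which is a single tree of depth $k+1$.

Divide $[0,1]^k$ into cubes $z$ of side $1/G$, with $G$ even. For signs $\omega_z\in\{-1,1\}$ and $0<\alpha\le1/2$, define
$$
a_\omega(x)=\alpha\,\omega_z\prod_{j\le k}\sin(2\pi Gx_j)\ \text{ for } x_{J_k}\in z,\qquad f_\omega(x)=1+a_\omega(x)(2x_{k+1}-1).
$$
Under the density $f_\omega$, the only nonzero components of $T$ are
$$
T^{(J_k)}=\tfrac12\chi_1\cdots\chi_k\,a_\omega,\qquad T^{(J_{k+1})}=T-T^{(J_k)}. \tag{4}
$$

**Theorem 4.** *(i) Let $p=2$, $T=\chi_1\chi_2$, and $f(x)=1+(x_2-1/2)\sin(4\pi x_1)$. The squared error of TreeHFD for the first main effect $T^{(1)}$ converges in probability to $1/32$.*

*(ii) Let $s\in[0,1]$, let $G$ be the smallest even integer with $G\ge n^{1/(2s+k)}$, and let $\alpha=G^{-s}/12$. For every estimator $\hat\mu$ of $T^{(J_k)}$, there is an $\omega$ such that, under $f_\omega$,*
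$$
\mathbb P\big(\|\hat\mu-T^{(J_k)}\|^2\ge c\,n^{-2s/(2s+k)}\big)\ge1/7,
$$
*where $c>0$ depends only on $k$. The densities $f_\omega$ take values in $[1/2,3/2]$ and are $s$-Hölder with a constant depending only on $k$. For $k=s=1$, they satisfy Assumption 2 with $F=2$.*

By (i), TreeHFD is inconsistent for the exact HFD even with an analytic density and a perfect model $T=m$. The last term of (1) is therefore not an artifact of its proof.

Statement (ii) has three consequences. With $k=s=1$, the exponent $2/3$ in Theorem 2 is optimal for every $d\ge2$. With $k=d-1$, the Hölder exponents are optimal. With $s=0$, no uniform rate exists under Assumption 1 alone.

## 5 Conclusion

The exact HFD of a tree ensemble can be estimated from a sample in quasi-linear time. When the density has finite tree norm, the components have tree norms comparable to the weight of the ensemble. They can then be estimated at the one-dimensional rate $n^{-2/3}$, up to logarithms, for every fixed depth.

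**Limitations.** The constants grow quickly with $d$, and the logarithmic factors are not optimized. In particular, $\rho$ is too conservative for moderate sample sizes, and we have not evaluated HaarHFD numerically. Theorem 2 involves $V(T)$, which can exceed the factor $\sum_\ell\|T_\ell\|$ of (1). Finally, the marginal densities must be bounded away from zero.

## References

- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Bénard, C. (2025). Tree ensemble explainability through the Hoeffding functional decomposition and TreeHFD algorithm. *NeurIPS*.
- Bénard, C., Arfib, M., Labreuche, C., and Quétu, V. (2026). Hoeffding concept bottleneck models with applications to overhead images. arXiv:2606.00082.
- Bickel, P., Ritov, Y., and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*
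- Chastaing, G., Gamboa, F., and Prieur, C. (2012). Generalized Hoeffding–Sobol decomposition for dependent variables. *Electron. J. Stat.*
- Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*.
- Fang, B., Guntuboyina, A., and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.*
- Ferrere, B., Bousquet, N., Gamboa, F., Loubes, J.-M., and Muré, J. (2026a). Exact functional ANOVA decomposition for categorical inputs models. arXiv:2603.02673.
- Ferrere, B., Bousquet, N., Gamboa, F., and Loubes, J.-M. (2026b). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
- Griebel, M., Kuo, F., and Sloan, I. (2010). The smoothing effect of the ANOVA decomposition. *J. Complexity*.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
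- Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.*
- Hu, L., Chen, J., and Nair, V. (2022). Using model-based trees with boosting to fit low-order functional ANOVA models. arXiv:2207.06950.
- Huang, J. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.*
- Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.
- Lengerich, B., Tan, S., Chang, C.-H., Hooker, G., and Caruana, R. (2020). Purifying interaction effects with the functional ANOVA. *AISTATS*.
- Lippert, L., Potts, D., and Ullrich, T. (2023). Fast hyperbolic wavelet regression meets ANOVA. *Numer. Math.*
- Patinier, G., Bénard, C., and Törnqvist, M. (2026). Explaining heterogeneous treatment effects with causal forests and the Hoeffding functional decomposition. arXiv:2610.16447.
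- Potts, D. and Schmischke, M. (2021). Approximation of high-dimensional periodic functions with Fourier-based methods. *SIAM J. Numer. Anal.*
- Stone, C. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.*
- Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

# Supplementary Material

## A Proofs of theorems

### A.1 Proof of Theorem 1

In the next two lemmas, functions are defined on $[0,1]^J$ with $|J|\le d$. Weights take values in $[c_1,c_2]$ and need not integrate to one.

**Lemma 1.**

*(a) $\|H_wg\|_\infty\le C\|g\|_\infty$.*

*(b) $\|H_wg-H_{w'}g'\|_2\le C(\|g-g'\|_2+\|g\|_\infty\|w-w'\|_2)$.*

*(c) If $w$ and $g$ are constant on the cells of a product of interval partitions, so is $H_wg$.*

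**Lemma 2.** *If $\|w\|_{\mathcal T}\le F$, then $\|H_wg\|_{\mathcal T}\le C\|g\|_{\mathcal T}$ and $\|1/w\|_{\mathcal T}\le C$.*

**Proof of Theorem 1.** The operators $Q_J$ have norm at most $2^d$ for $\|\cdot\|_{\mathcal T}$. By Lemma 2 and downward induction in (3), the functions $g_J$, $\nu^{(J)}$, and $u_J$ all have tree norm at most $C\|\nu\|_{\mathcal T}$. Each leaf has tree norm at most one and at most $2^d$ components. Summing over leaves gives the second claim. ∎

**Proof of Lemma 1.** (a) Let $r=H_wg$. For $A\subset J$, define
$$\sigma_A=\operatorname*{ess\,sup}_{x_A}\Big(\int r^2\,dx_{J\setminus A}\Big)^{1/2},$$
so that $\sigma_J=\|r\|_\infty$. With $E_B=\prod_{j\in B}E_j$, the identity $\Pi_J(g-r)=0$ reads
$$\sum_{B\subset A}(-1)^{|B|}\,\Pi_{J\setminus A}E_B(g-r)=0.$$
By (2), for almost every $x_A$, the slice $(wr)(x_A,\cdot)$ is square-integrable and fixed by the self-adjoint operator $\Pi_{J\setminus A}$. Integrating the last identity against this slice gives
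$$
\int wr^2\,dx_{J\setminus A}=\int wrg\,dx_{J\setminus A}+\sum_{\emptyset\ne B\subset A}(-1)^{|B|}\int wr\,E_B(g-r)\,dx_{J\setminus A}.
$$
By Jensen's inequality, the $L^2(dx_{J\setminus A})$ norm of $E_Br$ is at most $\sigma_{A\setminus B}$. The Cauchy–Schwarz inequality then yields
$$\sigma_A\le\frac{c_2}{c_1}\Big(2^{|A|}\|g\|_\infty+\sum_{A'\subsetneq A}\sigma_{A'}\Big).$$
Induction on $|A|$, starting from $A=\emptyset$, proves (a).

(b) The operator $H_{w'}$ has $L^2$ norm at most $\sqrt{c_2/c_1}$, so we may assume $g'=g$. Let $r=H_wg$ and $r'=H_{w'}g$. Since $r-r'\in U_J$,
$$\int w'(r-r')^2=\int(w'-w)\,r\,(r-r').$$
We conclude by (a) and the Cauchy–Schwarz inequality.

(c) We use the averaging argument of Bénard (2025, Lemma 1). Averaging over the cells commutes with every $E_j$ and with multiplication by $w$, and it fixes $g$. The cell average of $H_wg$ therefore also satisfies (2), and so equals $H_wg$. ∎

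**Proof of Lemma 2.** *Reduction to a grid.* The dyadic average of an interval indicator is a unimodal step function with values in $[0,1]$. It is thus a combination of interval indicators with total weight at most one. Taking products shows that $M_q$ does not increase the tree norm.

By Lemma 1(b), $H_{M_qw}M_qg\to H_wg$ in $L^2$. Also, $1/M_qw\to1/w$ in $L^2$. By lower semicontinuity, it suffices to treat $w$ and $g$ constant on the cubes of side $2^{-q}$, with constants independent of $q$. By Lemma 1(c), $r=H_wg$ is then constant on these cubes too. We identify such functions with arrays on $\{1,\dots,2^q\}^J$.

*An equivalent norm.* Let $\nabla_jg(x)=g(x+e_j)-g(x)$ for $x_j<2^q$, where $e_j$ is the $j$-th unit vector. Set $\nabla_A=\prod_{j\in A}\nabla_j$ and
$$N_A(g)=\sum_{x_A}\max_{x_{J\setminus A}}|\nabla_Ag(x)|,$$
so that $N_\emptyset$ is the supremum norm. For every array $g$,
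$$
N_A(g)\le2^{|A|}\|g\|_{\mathcal T},\qquad \|g\|_{\mathcal T}\le\sum_{A\subset J}N_A(g). \tag{5}
$$
The first bound holds because $N_A(M_q\,\cdot)$ is a continuous seminorm on $L^2$ that is at most $2^{|A|}$ on box indicators. The second follows from the telescoping identity
$$g(x)=\sum_{A\subset J}\sum_{z_A}\mathbf 1_{z_A<x_A}\,\nabla_Ag(z_A,1_{J\setminus A}),$$
where the inequality is coordinatewise.

*Differencing (2).* With $e_B=\sum_{j\in B}e_j$, the discrete Leibniz rule gives
$$
\nabla_A(wr)=w\,\nabla_Ar+y_A,\qquad y_A(x)=\sum_{B\subsetneq A}\nabla_Br(x+e_{A\setminus B})\,\nabla_{A\setminus B}w(x).
$$
In each product, bound the first factor by its maximum given $x_B$ and the second by its maximum given $x_{A\setminus B}$. The sum over $x_A$ then factorizes:
$$
\sum_{x_A}\max_{x_{J\setminus A}}|y_A|\le\sum_{B\subsetneq A}N_B(r)\,N_{A\setminus B}(w)\le2^dF\sum_{B\subsetneq A}N_B(r). \tag{6}
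$$

Fix $x_A$. Since $\nabla_jE_j=0$, we have $\nabla_A\Pi_J=\Pi_{J\setminus A}\nabla_A$. Hence the slice of $\nabla_A(g-r)$ lies in $U_{J\setminus A}$. Moreover, $E_j\nabla_A(wr)=0$ for $j\in J\setminus A$. By (2), on this slice,
$$
\nabla_Ar+y_A/w=H_{w(x_A,\cdot)}\big(\nabla_Ag+y_A/w\big).
$$
When $A=J$, the operator on the right is the identity. We apply Lemma 1(a) on each slice, sum over $x_A$, and use (6):
$$N_A(r)\le C\Big(N_A(g)+\sum_{B\subsetneq A}N_B(r)\Big).$$
Induction on $|A|$ and (5) give $\|r\|_{\mathcal T}\le C\|g\|_{\mathcal T}$.

*The reciprocal.* The Leibniz rule and (6) hold for any array $r$. For $r=1/w$ and $A\ne\emptyset$, they give $\nabla_Ar=-y_A/w$, and thus $N_A(r)\le C\sum_{B\subsetneq A}N_B(r)$. Since $N_\emptyset(r)\le1/c_1$, the same induction applies. ∎

### A.2 Proof of Theorem 2

We write $Pg=\mathbb E[g(X)]$ and $P_ng=\frac1n\sum_ig(X_i)$. Fix $S$ with $|S|\le d$, and note that $\Psi_J\subset\Psi_S$ for $J\subset S$.

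Each atom has a vector of levels. If the nonnegative entries of a level vector sum to $t$, it carries $2^t$ atoms. Their supports partition the cube, and $|\psi|=2^{t/2}$ on each support. Among atoms with a constant factor, at most $C(t+1)^{d-2}$ level vectors have a given $t$. Since $1/n\le\rho\le1$, the set $\Psi_S$ involves at most $C(\log n)^{d-1}$ level vectors, and
$$
\sum_{\psi\in\Psi_S}\psi(x)^2=|\Psi_S|=:D\le C(\log n)^{d-2}/\rho . \tag{7}
$$

We use Bernstein's inequality with $\zeta=6d\log(np)$. For a bounded function $W$, with probability at least $1-2e^{-\zeta}$,
$$
|(P_n-P)W|\le\|W\|\sqrt{2\zeta/n}+\|W\|_\infty\,\zeta/n. \tag{8}
$$
If $W\ge0$, this implies $P_nW\le2PW+2\|W\|_\infty\zeta/n$.

Finally, let $\theta_\psi(u)=\int u\psi\,dx$. Following Donoho and Johnstone (1994), define the ideal risk
$$\mathcal R(u)=\sum_\psi\min(\theta_\psi(u)^2,\rho),$$
where the sum runs over all atoms. The function $\sqrt{\mathcal R}$ is subadditive and bounded by $\|\cdot\|_2$.

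**Lemma 3.** *Let Assumption 1 hold and $\rho\le1$. Fix $b\ge1$ and a function $\nu$ on $[0,1]^S$ with $\|\nu\|_\infty\le b$, and let $u_J$ be given by (3). For $n\ge n_0(d,c_1,c_2,b)$, the following holds with probability at least $1-(np)^{-4d}$. For every bounded input $h$ of the basic routine and every $J\subset S$,*
$$
\|\hat h^{(J)}-\nu^{(J)}\|^2\le C\mathcal E,\qquad |\hat\beta_J|_1\le\sum_\psi|\theta_\psi(u_J)|+C\mathcal E/\sqrt\rho,
$$
*where $C$ does not depend on $b$, and*
$$
\mathcal E=\|h-\nu\|^2+\|h-\nu\|_n^2+b^2\Big(\rho+\sum_{I\subsetneq S}\mathcal R(\nu^{(I)})\Big).
$$
*Moreover,*
$$
\sqrt{v(\psi)}\,|(P_n-P)(\psi\phi)|\le\sqrt\rho\quad\text{for all }\psi\in\Psi_S,\ \phi\in\Psi_S\cup\{\nu\}. \tag{9}
$$

Let $L$ satisfy $n\le2^L<2n$. A *grid box* is a product of half-open intervals, possibly empty, whose endpoints are multiples of $2^{-L}$.

**Lemma 4.** *(a) Let $u\in U_S$ with $\|u\|_{\mathcal T}\le V$. On a level vector of sum $t$, we have $\sum_\psi|\theta_\psi(u)|\le2^{-t/2}V$. Consequently, $\sum_\psi|\theta_\psi(u)|\le CV$ over all atoms, and*
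$$
\sum_{v(\psi)<\rho}\theta_\psi(u)^2\le CV^2\rho(\log n)^{d-2},\qquad \mathcal R(u)\le C(1+V)\rho^{2/3}(\log n)^{d-2}.
$$

*(b) Under Assumption 1, if $\nu$ is the indicator of a grid box in $[0,1]^S$, then for all $J\subsetneq S$ and $q\in\mathbb N$,*
$$\mathcal R(\nu^{(J)})\le C\{\Delta_q^2+\rho(2^q+\log n)^{d-1}\}.$$

**Proof of Theorem 2.** *A common event.* There are at most $(1+4pn^2)^d\le(np)^{3d}$ pairs formed by a set $S$ and a grid box. We apply Lemma 3 with $b=1$ to all their indicators.

Each of the $p2^L$ slabs $\{i2^{-L}\le x_j\le(i+1)2^{-L}\}$ has probability at most $c_2/n$. By (8), all of them have empirical mass at most $C\rho$, except with probability $4npe^{-\zeta}$. The intersection of these events has probability at least $1-1/n$ and does not depend on $T$. We work on it from now on.

*Statements (i) and (ii).* Let $h=\mathbf 1_R$ be any leaf, with $S=S(R)$. Rounding its endpoints gives a grid box whose indicator $\nu$ differs from $h$ only within $2d$ slabs. Therefore
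$$
\|h-\nu\|^2+\|h-\nu\|_n^2=(P+P_n)|h-\nu|\le C\rho. \tag{10}
$$
Boundedness of the HFD in $L^2$ gives $\|h^{(J)}-\nu^{(J)}\|^2\le C\rho$. Set $\xi_J=\hat h^{(J)}-h^{(J)}$. By Lemma 3,
$$
\|\xi_J\|^2\le C\Big(\rho+\sum_{I\subsetneq S}\mathcal R(\nu^{(I)})\Big).
$$
For (i), we bound the right-hand side by Lemma 4(b). For (ii), we use Theorem 1 and Lemma 4(a). Taking square roots, multiplying by $|a_R|$, and summing over $J\subset S(R)$ and over leaves proves both statements.

*Statement (iii), test functions of lower order.* We keep the same leaf. Under Assumption 2, we have just shown that $\mathcal E\le C\rho^{2/3}(\log n)^{d-2}$. The proof of Theorem 1 gives $\|u_J\|_{\mathcal T}\le C$. Lemmas 3 and 4(a) then give $|\hat\beta_J|_1\le C(\log n)^{d-2}$ for every $J$.

Thus $\hat h^{(J)}$ is the sum of $h\mathbf 1_{J=S}$ and a combination of atoms of $\Psi_S$ whose coefficients have $\ell^1$ norm at most $C(\log n)^{d-2}$. For $\psi\in\Psi_J$, the optimality conditions of the lasso give $|P_n(\hat h^{(J)}\psi)|\le\sqrt\rho$, while $P(h^{(J)}\psi)=0$. Together with (9) and (10), this yields
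$$
\sqrt{v(\psi)}\,|P(\xi_J\psi)|\le C\sqrt\rho\,(\log n)^{d-2}.
$$

Let $u\in U_J$ with $\|u\|_{\mathcal T}\le1$. By Lemma 4(a),
$$\sum_{\psi\in\Psi_J}|\theta_\psi(u)|/\sqrt{v(\psi)}\le C(\log n)^{d-1}.$$
The part of $u$ spanned by $\Psi_J$ therefore contributes at most $C\tau_n$ to $|P(\xi_Ju)|$. By the Cauchy–Schwarz inequality, the remaining part contributes at most $C\|\xi_J\|\sqrt{\rho(\log n)^{d-2}}\le C\tau_n$. Hence
$$
|P(\xi_Ju)|\le C\tau_n\|u\|_{\mathcal T}\quad\text{for all }u\in U_J. \tag{11}
$$

*Statement (iii), general test functions.* Let $\varphi$ be a function on $[0,1]^J$ with $\|\varphi\|_{\mathcal T}\le1$. Set $u=\varphi-H_J\varphi\in U_J$ and $y=f_JH_J\varphi$. By Lemma 2, the functions $u$ and $y/f_K$, for $J\subset K\subset S$, have tree norm at most $C$.

Since $E_jy=0$ for $j\in J$, we have $\int\xi_Ky\,dx_S=0$ unless $J\subset K$. Moreover, $\sum_{K\subset S}\xi_K=0$, because both decompositions add up to $h$. It follows that
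$$
P(\xi_J\varphi)=P(\xi_Ju)+\int\xi_Jy\,dx_S=P(\xi_Ju)-\sum_{J\subsetneq K\subset S}P\big(\xi_K\,y/f_K\big).
$$
By (11) and downward induction on $J$, we obtain $|P(\xi_J\varphi)|\le C\tau_n$. Summing over $J$ and over leaves proves (iii). ∎

**Proof of Lemma 3.** *An oracle approximation.* By Lemma 1(a) and (3), all the functions $\nu^{(J)}$ and $u_J$ are bounded by $Cb$. Let $u_J^\circ$ retain the terms of the Haar expansion of $u_J$ with $\psi\in\Psi_J$ and $\theta_\psi(u_J)^2>\rho$. Let $\beta_J^\circ$ be its coefficient vector and $\kappa_J$ its number of terms.

Since $|\theta_\psi(u_J)|\le Cb\sqrt{v(\psi)}$, each level vector contributes at most $Cb$ to $\|u_J^\circ\|_\infty$. For the same reason, atoms with $v(\psi)<\rho$ satisfy $\theta_\psi^2\le Cb^2\min(\theta_\psi^2,\rho)$. Therefore
$$
\|u_J^\circ\|_\infty\le Cb(\log n)^{d-1},\qquad \|u_J-u_J^\circ\|_2^2+\rho\kappa_J\le Cb^2\,\mathcal R(u_J)\le C\mathcal E. \tag{12}
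$$
For the last inequality with $J=S$, we used $u_S=\sum_{I\subsetneq S}\nu^{(I)}$. For $J\ne S$, we have $g_J=Q_Jg_J=Q_J\nu^{(J)}$. The Haar coefficients of $-u_J$ are then a subset of those of $\nu^{(J)}$.

*Concentration.* Consider (9) and the following events.

- **(E1)** $\frac{c_1}2\|z\|_2^2\le\|z\|_n^2\le2c_2\|z\|_2^2$ for all $z$ in the span of $\Psi_S$.
- **(E2)** $|P_n(\nu^{(J)}\psi)|\le\sqrt\rho/2$ for all $J\subset S$ and $\psi\in\Psi_J$.
- **(E3)** $\|Q_I(u_J-u_J^\circ)\|_n^2\le C(\|u_J-u_J^\circ\|_2^2+b^2\rho)$ for all $I\subsetneq J\subset S$.

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) has the following consequence. Suppose that $n$ independent, identically distributed, positive semidefinite $D\times D$ matrices have norm at most $D$, and that their mean has spectrum in $[c_1,c_2]$. Then their average has spectrum in $[c_1/2,2c_2]$, except with probability $2D\exp(-c_1n/(8D))$. By (7), this applies to (E1), with $n/D\ge(\log n)^d\log(np)/C$.

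The functions $W$ appearing in (E2) and (9) satisfy $\|W\|\le Cb$ and $\|W\|_\infty\le Cb/\sqrt\rho$, and those in (E2) are centered. As $\zeta/n=6d\rho/(\log n)^{2d-2}$, the right-hand side of (8) is at most $Cb\sqrt\rho/\log n$. This is at most $\sqrt\rho/2$ for $n\ge n_0$.

For (E3), we apply (8) to $W=(Q_I(u_J-u_J^\circ))^2$, which is bounded by $Cb^2(\log n)^{2d-2}$. In total, (8) is used at most $Cn^2$ times. For $n\ge n_0$, all the events therefore hold with probability at least $1-(np)^{-4d}$. None of them depends on $h$.

*One regression.* We follow the standard lasso argument (Bickel et al., 2009). Set
$$z_J=\hat u_J-u_J^\circ,\qquad \delta_J=\hat\beta_J-\beta_J^\circ,\qquad \epsilon_J=\hat g_J-g_J+u_J-u_J^\circ,$$
so that $\hat g_J-u_J^\circ=\nu^{(J)}+\epsilon_J$. Comparing the objective at $\hat\beta_J$ and $\beta_J^\circ$, and using (E2), we get
$$
\begin{aligned}
\|z_J\|_n^2+\sqrt\rho\,|\delta_J|_1&\le2\|\epsilon_J\|_n\|z_J\|_n+2\sqrt\rho\,\big(|\delta_J|_1+|\beta_J^\circ|_1-|\hat\beta_J|_1\big)\\
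&\le2\|\epsilon_J\|_n\|z_J\|_n+4\sqrt{\rho\kappa_J}\,\|z_J\|_2 .
\end{aligned}
$$
By (E1), it follows that
$$
\|z_J\|_2^2+\sqrt\rho\,|\delta_J|_1\le C\big(\|\epsilon_J\|_n^2+\rho\kappa_J\big). \tag{13}
$$

*Propagation.* We have $\hat g_S-g_S=h-\nu$ and, for $J\ne S$,
$$
\hat g_J-g_J=\sum_{J\subsetneq K\subset S}\big(Q_Jz_K-Q_J(u_K-u_K^\circ)\big).
$$
Each $Q_Jz_K$ lies in the span of $\Psi_S$, and $u_J-u_J^\circ=\sum_{I\subsetneq J}Q_I(u_J-u_J^\circ)$. Thus (E1), (E3), and (12) give
$$\|\epsilon_J\|^2+\|\epsilon_J\|_n^2\le C\Big(\mathcal E+\sum_{J\subsetneq K\subset S}\|z_K\|_2^2\Big).$$
With (13), downward induction on $J$ shows that
$$\|\epsilon_J\|^2+\|z_J\|_2^2+\sqrt\rho\,|\delta_J|_1\le C\mathcal E.$$
Both claims follow, since $\hat h^{(J)}-\nu^{(J)}=\epsilon_J-z_J$ and $\hat\beta_J=\beta_J^\circ+\delta_J$. ∎

**Proof of Lemma 4.** (a) The primitives of the Haar functions of level $l\ge0$ are tents of height $2^{-l/2}/2$ on disjoint intervals. The absolute coefficients of an interval indicator at that level therefore sum to at most $2^{-l/2}$. At level $-1$, the coefficient is at most one. Taking products, linear combinations, and limits proves the bound for each level vector.

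The next two bounds follow by summing over the at most $C(t+1)^{d-2}$ level vectors of sum $t$. Since $\min(\theta^2,\rho)\le\min(\rho,\sqrt\rho\,|\theta|)$, we also have
$$
\mathcal R(u)\le C\sum_{t\ge0}(t+1)^{d-2}\min\big(2^t\rho,\ V\sqrt\rho\,2^{-t/2}\big).
$$
Using the first argument of the minimum when $2^t\le\rho^{-1/3}$, and the second otherwise, gives the last bound.

(b) Let $\tilde\nu^{(J)}$ be the HFD of $\nu$ under the density $M_qf_S$, whose marginals are the $M_qf_J$. Lemma 1(a,b) and induction in (3) give $\|\nu^{(J)}-\tilde\nu^{(J)}\|_2\le C\Delta_q$.

By Lemma 1(c), $\tilde\nu^{(J)}$ is constant on the product partition generated by the multiples of $2^{-q}$ and the endpoints of the box. In each variable, step functions on this partition lie in the span of at most $2^q+2L$ Haar functions: those of level below $q$, and at most two at each further level below $L$. As $|J|\le d-1$, we obtain $\mathcal R(\tilde\nu^{(J)})\le\rho(2^q+2L)^{d-1}$. Subadditivity of $\sqrt{\mathcal R}$ concludes the proof. ∎

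### A.3 Proof of Corollary 1

Let $\Xi_J=\mu_n^{(J)}-T^{(J)}$. Since $P(T^{(J)}\mu_n^{(I)})=0$ for $I\subsetneq J$, we have
$$
\begin{aligned}
\|\mu_n^{(J)}\|^2-\|T^{(J)}\|^2&=2P(\Xi_JT^{(J)})+\|\Xi_J\|^2,\\
P(\mu_n^{(J)}\mu_n^{(I)})&=P(\Xi_JT^{(I)})+P(\Xi_J\Xi_I).
\end{aligned}
$$
The first term on each right-hand side is at most $CV(T)^2\tau_n$ in absolute value, by Theorems 1 and 2(iii). The second obeys the same bound by Theorem 2(ii), because $\rho^{2/3}(\log n)^{d-2}\le\tau_n$. ∎

### A.4 Proof of Theorem 3

(i) Apply Lemma 3 with $S=\{1,\dots,p\}$, $\nu=m$, $h=T$, and $b=\max(1,\|m\|_\infty)$. This gives the inequality with
$$\gamma_n=Cb^2\Big(\rho+\sum_{J\subsetneq S}\mathcal R(m^{(J)})\Big).$$
For any fixed $u\in L^2$, dominated convergence shows that $\mathcal R(u)\to0$ as $\rho\to0$. Hence $\gamma_n\to0$. The stated rate follows from Theorem 1 and Lemma 4(a).

(ii) By independence and Markov's inequality, $\|T_n-m\|^2+\|T_n-m\|_n^2\to0$ in probability. Let $\nu$ be $m$ truncated at $\pm b$. Lemma 3 and the law of large numbers give
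$$\sum_J\|\hat T_n^{(J)}-\nu^{(J)}\|^2\le C\|m-\nu\|^2+o_{\mathbb P}(1).$$
We also have $\sum_J\|\nu^{(J)}-m^{(J)}\|^2\le C\|m-\nu\|^2$. Since $C$ does not depend on $b$, letting $b\to\infty$ proves the claim. ∎

### A.5 Proof of Theorem 4

*Verification of (4).* Write $a=a_\omega$, $y=2x_{k+1}-1$, and $r=\chi_1\cdots\chi_k(\chi_{k+1}-a/2)$. Then
$$
f_\omega r=\chi_1\cdots\chi_k\big(\chi_{k+1}-a/2+ay\chi_{k+1}-a^2y/2\big).
$$
Since $E_{k+1}y=E_{k+1}\chi_{k+1}=0$ and $E_{k+1}(y\chi_{k+1})=1/2$, we get $E_{k+1}(f_\omega r)=0$.

Let $j\le k$. As a function of $x_j$, $a$ has zero mean on each grid interval of length $1/G$, and $a^2$ is $1/G$-periodic. As $G$ is even,
$$E_j\chi_j=E_j(\chi_ja)=E_j(\chi_ja^2)=0.$$
Hence $E_j(f_\omega r)=0$. Finally, $X_{J_k}$ is uniform and $E_j(\chi_1\cdots\chi_ka)=0$ for $j\le k$. Both components in (4) thus satisfy the orthogonality constraints, which proves (4).

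*Statement (i).* This is the case $k=1$, $G=2$, $\alpha=1/2$, and $\omega\equiv1$. By (4), $T^{(1)}=\chi_1\sin(4\pi x_1)/4$, so $\|T^{(1)}\|^2=1/32$.

The Cartesian partition of the tree consists of the four quadrants, each of probability $1/4$. The averaged density is therefore uniform, and the discretized main effect $\eta^{(1)}$ is zero. By Theorem 7 of Bénard (2025), recalled in the introduction, the TreeHFD estimate converges in probability to $\eta^{(1)}=0$.

*Statement (ii), regularity.* The function $a_\omega$ vanishes on the boundaries of the cubes, so
$$|a_\omega(x)-a_\omega(x')|\le\alpha\min\big(2,\ 2\pi\sqrt k\,G|x-x'|\big).$$
This gives the Hölder bound. For $k=s=1$, the function $a_\omega$ vanishes at zero and has total variation $4\alpha G=1/3$. Since $\|y\|_{\mathcal T}\le3$, the density $f_\omega$ and its marginals have tree norm at most $2$.

*Statement (ii), lower bound.* We use Assouad's method. If $\omega$ and $\omega'$ differ on a single cube, the Kullback–Leibler divergence between the two sample distributions is at most
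$$n\int\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\le8n\alpha^2G^{-k}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

On each cube $z$, the two possible restrictions of $T^{(J_k)}$ are at squared distance $\alpha^2(2G)^{-k}$. Let $\hat\omega_z$ select the one closer to $\hat\mu$. Each wrong sign contributes at least $\alpha^2(2G)^{-k}/4$ to the squared error.

Under the uniform prior on $\omega$, each sign is wrong with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. The same then holds for some fixed $\omega$. On that event, the squared error is at least $2^{-k}\alpha^2/32$. Since $G\le3n^{1/(2s+k)}$, this is at least $c\,n^{-2s/(2s+k)}$. ∎
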